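# The Sharp Exponential Rate of the Identification Window for Higher Order Hidden Markov Models with at Least Six States

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a hidden Markov model with $C$ states and order $q$, whose latent chain is stationary, ergodic and of full rank and whose emission distributions are distinct. Sarkar and Dunson (2018) showed that the law of $(2C^q+1)q$ consecutive observations identifies it. We determine how far this window can be shortened. For $C\ge6$ and $q\ge2$, we construct two different such models that agree on every window of length at most $(Cq^3)^{-22}(C/2)^q$. For $C\ge3$, we show that $12q(C/2)^q$ observations always suffice. When $C\ge 6$, the worst case window therefore grows exponentially in $q$, with base exactly $C/2$. Such growth requires zero transition probabilities. If all of them are positive and $C\ge3$, then $20C^2q\log(q\log_2C)$ observations suffice, which for fixed $C$ is optimal up to the logarithm.

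**Some Key Words**: De Bruijn sequences, Higher order hidden Markov models, Kneser's theorem, Lower bounds, Nonparametric identifiability.

**Short/Running Title**: Identification Windows for Higher Order HMMs

## 1 Introduction

A higher order hidden Markov model (HOHMM) describes observations $\{y_t\}$ through a latent sequence $\{c_t\}$ that takes $C$ values and remembers its last $q$ of them. Given the latent sequence, the observations are independent and $y_t$ has distribution $f_{c_t}$. Moment methods, and many consistency results, recover the law of a fixed window $y_{1:T}$. To pass from this law to the parameters, one has to know how large $T$ must be.

For first order chains with $K$ states and a full rank ergodic transition matrix, three observations suffice when the emission distributions are linearly independent (Gassiat *et al.*, 2016). When they are only distinct, $2K+1$ suffice (Alexandrovich *et al.*, 2016). Sarkar and Dunson (2018, Lemma 1) applied the latter result to blocks of $q$ observations and obtained the window $(2C^q+1)q$. The classical equivalence bound for probabilistic automata (Paz, 1971) removes the factor $q$ but leaves $C^q$.

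These arguments treat the $C^q$ histories as unrelated states, so their exponential dependence on $q$ might be an artifact. Windows logarithmic in the number of states are enough for generic first order models (Huang *et al.*, 2016) and for certain sparse ones (Sharan *et al.*, 2017). Wieczyński (2026) found state counting to be exponentially pessimistic for some models whose state can be read from the observations. Long windows are known to be necessary when the transition matrix is the identity or consists of short cycles (Blischke, 1964; Sharan *et al.*, 2017), but those matrices do not arise from ergodic higher order chains. Under the hypotheses of Sarkar and Dunson, we know of no earlier lower bound that is superlinear in $q$, and of no upper bound of smaller order than $C^q$.

In this article, we show that the exponential dependence is real when $C\ge6$, and that its correct base is $C/2$. The lower bound comes from a chain in which the influence of the distant past on the observations must pass through roughly $2^q$ special histories. Zeros in the transition tensor put each of these at the end of a private track, and there is room for tracks of length roughly $C^q/2^q$. The matching upper bound rests on the linear version of Kneser's theorem due to Mirandola and Zémor (2015).

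We also show that the zeros are essential. If all transition probabilities are positive, as Sarkar and Dunson assume in their consistency theory, the window is nearly linear in $q$.

Section 2 states the results and explains the construction, and Section 3 describes what remains open. The proofs are in the Supplementary Materials.

## 2 Identification Windows

### 2.1 The Model

We call the elements of $\mathcal C=\{0,\dots,C-1\}$ *letters*. Words of length $q$ are *histories* and words of length $q-1$ are *contexts*, both written with the oldest letter first. Put $\Omega=\mathcal C^q$ and $N=C^q$.

The transition tensor $P$ gives a stochastic matrix $A_w(a,b)=P(b\mid aw)$ for each context $w$. The first order representation $\widetilde P$ is the matrix on $\Omega$ with $\widetilde P(aw,wb)=A_w(a,b)$ and all other entries zero. It has full rank exactly when every $A_w$ is invertible. The following are the hypotheses of Lemma 1 of Sarkar and Dunson (2018).

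**Assumption 1.**

a. $\widetilde P$ is irreducible and aperiodic, and $c_{1:q}$ has its stationary distribution $\pi$.

b. $\widetilde P$ has full rank.

c. The emission distributions $f_c$, $c\in\mathcal C$, are distinct.

We say that $T$ observations *identify* a model if every stationary HOHMM with the same $C$, $q$ and law of $y_{1:T}$ equals it up to a permutation of the letters. The competitor need not satisfy Assumption 1. Let $T(C,q)$ be the least $T$ that identifies every model satisfying Assumption 1. Let $T_+(C,q)$ be the least $T$ that identifies every such model whose transition probabilities $P(b\mid s)$ are all positive.

### 2.2 An Exponential Lower Bound

Take any two distinct distributions $F_0,F_1$, and set

$$\bar f=\frac{F_0+F_1}2,\qquad \Delta=\frac{F_1-F_0}2,\qquad x(c)=\frac{2c+1-C}{C},\qquad f_c=\bar f+x(c)\Delta. \tag{1}$$

The $f_c$ are distinct mixtures of $F_0$ and $F_1$. They may, for example, be Bernoulli distributions or two component Normal mixtures.

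**Theorem 1.** *Let $C\ge6$ and $q\ge2$. There are transition tensors $P\ne P'$, both satisfying Assumption 1 with the emissions (1), that give the same law of $y_{1:T}$ whenever*

$$T\le\max\Big\{(\lfloor C/2\rfloor-1)^{q-1},\ (Cq^3)^{-22}(C/2)^q\Big\}.$$

The two models share the same distinct emissions, so neither is a relabeling of the other.

The construction makes the current history $S_t=c_{(t-q+1):t}$ satisfy

$$\mathbb E\{x(c_{t+1})\mid S_t=s\}=\epsilon\,g(s), \tag{2}$$

$$\mathbb E\{x(c_{t+1})^{\delta}g(S_{t+1})\mid S_t=s\}=\epsilon\,g(s)\,\chi(s)\,x(s_1)^{\delta},\qquad \delta=0,1. \tag{3}$$

Here $g$ is a nowhere zero function, $\chi$ is an indicator, and $x^0=1$. When a moment of the observations is computed backward in time, (2) creates a factor $g$, and (3) passes it on while collecting one factor $\chi$ at each step. After about $q$ steps, the product of these factors vanishes unless nearly all letters are $0$ or $1$. It remains to make such histories slow to reach.

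Call the letters $0,1$ *binary* and the letters $0,1,2$ *low*. Fix an integer $m\ge0$ with $k=q-2m\ge2$. A *target* is a history whose last $k$ letters are binary and whose preceding letter, if there is one, is not.

For $L\ge1$, an *$(m,L)$-delay system* assigns to each target $s^0$ a *track* of histories $s^0,s^1,\dots,s^L$. The last $q-1$ letters of $s^{i+1}$ must be the first $q-1$ letters of $s^i$, and two further conditions must hold.

**(D1)** The histories $s^i$, over all tracks and all $0\le i\le L$, are distinct. Each context is the prefix of at most two of them, and $w_*=33\cdots3$ is the prefix of none.

**(D2)** If $s^{i+1}=aw$ with $a$ binary, then $w$ is the prefix of only one of them, and the first $m$ letters of $w$ are not all low.

**Lemma 1.** *Let $C\ge6$. If an $(m,L)$-delay system exists, then there are $P\neq P'$, both satisfying Assumption 1 with the emissions (1), that give the same law of $y_{1:(q+L)}$.*

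**Lemma 2.** *Let $C\ge6$ and $q\ge2$.*

*a. There is a delay system with $L=(\lfloor C/2\rfloor-1)^{q-1}+q-3$.*

*b. There is a delay system with $L\ge(Cq^3)^{-22}(C/2)^q$.*

These lemmas, proved in Sections S.1 and S.2, together give Theorem 1.

### 2.3 A Matching Upper Bound

Now let the emissions be arbitrary and distinct. Choose a bounded function $\phi$ for which the numbers $x(c)=\int\phi\,df_c$ are distinct. A generic linear combination of finitely many indicators will do.

For subspaces $V,W\subset\mathbb R^\Omega$, let $V\cdot W$ be the span of their pointwise products. Let $M$ be the span of the functions $s\mapsto\prod_{j=1}^qx(s_j)^{\delta_j}$ with $\delta\in\{0,1\}^q$. With $Q=\widetilde P^q$, define

$$V_0=\operatorname{span}\{1\},\qquad V_{n+1}=M\cdot(QV_n). \tag{4}$$

The time reversed chain is again of order $q$, and its matrices have entries $\pi(aw)A_w(a,b)/\pi(wb)$. It therefore inherits full rank and, when it holds, positivity.

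**Lemma 3.** *Under Assumption 1, if $V_n=\mathbb R^\Omega$ both for the chain and for its reversal, then $(2n+1)q$ observations identify the model.*

Alexandrovich *et al.* (2016) show that spaces of this kind gain at least one dimension at each step. For a higher order chain we show that the gain is at least half the remaining codimension raised to the power $\log2/\log C$. This gives the next result.

**Theorem 2.** *For $C\ge3$ and $q\ge1$, we have $T(C,q)\le12q(C/2)^q$. Together with Theorem 1, this gives*

$$\lim_{q\to\infty}T(C,q)^{1/q}=C/2\qquad\text{for every } C\ge6.$$

### 2.4 Positive Transition Probabilities

Without zeros, the dimensions in (4) grow multiplicatively.

**Lemma 4.** *Let every $A_w$ be invertible with positive entries. Then every subspace $W\subset\mathbb R^\Omega$ of dimension $d\ge1$ satisfies*

$$\dim(M\cdot W)\,\dim(M\cdot QW)\ \ge\ d^2\,(N/d)^{1/(C^2-1)}.$$

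*The same holds with $Q^{\rm T}$ in place of $Q$.*

**Theorem 3.** *For $C\ge3$ and $q\ge1$,*

$$(C-2)q<T_+(C,q)\le20\,C^2q\log(q\log_2C).$$

The upper bound covers every positive model satisfying Assumption 1, with no exceptional set of parameters.

For illustration take $C=q=10$, the default maximal values in the applications of Sarkar and Dunson (2018). Their window is about $2\times10^{11}$. Our results give $262{,}144<T(10,10)<1.2\times10^9$ and $T_+(10,10)<71{,}000$.

## 3 Discussion

For $C\ge6$, the window $(2C^q+1)q$ can be reduced by a factor of about $2^q$ and, up to polynomial factors, by no more. Adding positivity to the hypotheses makes it nearly linear in $q$.

Three gaps remain. Our construction needs six letters, so for $C=3,4,5$ we do not know whether $T(C,q)$ grows exponentially. We have not optimized the polynomial factor in Theorem 1. We also do not know whether the logarithm in Theorem 3 is necessary.

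The emissions in our examples are linearly dependent, as they must be: with independent emissions, the result of Gassiat *et al.* (2016) applied to blocks gives the window $3q$. All our results concern the exact law of a window and do not give sample sizes for estimating it.

# Supplementary Materials

## S.1 Proof of Lemma 1

When $s^{i+1}=aw$ and $s^i=wb$ lie on a track, call $(a,b)$ a *passage* through $w$. By (D1), a context has at most two passages, and they have different $a$'s and different $b$'s. Let $I_w$ be $\mathcal C$ with these $a$'s removed, and let $J_w$ be $\mathcal C$ with these $b$'s removed. Then $|I_w|=|J_w|\ge4$.

Put $\chi(aw)=1$ if $a$ is binary, or if $a=2$ and the first $m$ letters of $w$ are not all low. Otherwise put $\chi(aw)=0$. Thus $\chi$ depends only on the first $m+1$ letters of a history.

Each $I_w$ contains two letters $a$ with $\chi(aw)=1$. Indeed, either it contains both binary letters, or by (D2) it contains one of them and the letter $2$, with $\chi(2w)=1$. Since $|I_w|\ge4$, it also contains a letter with $\chi(aw)=0$.

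**Step 1: the function $g$.** The function $x$ in (1) takes each sign at least three times, so it takes both signs on $J_w$. Choose a strictly positive probability vector $\nu_w$ on $J_w$ under which $x$ has mean zero. For nonzero constants $\lambda_w$, put

$$g(wb)=\frac{\lambda_w}{\nu_w(b)\prod_{b'\in J_w\setminus\{b\}}\{x(b)-x(b')\}}\quad(b\in J_w),\qquad g(wb)=\lambda_w\quad(b\notin J_w).$$

Write $g_w(b)=g(wb)$. Divided differences on four or more points annihilate quadratics, so $\operatorname{span}\{1,x\}$ and $\operatorname{span}\{g_w,xg_w\}$ are orthogonal planes in $L^2(\nu_w)$. Hence $1,x,g_w,xg_w$ are linearly independent on $J_w$, and the last three have mean zero.

Set $z(aw)=g(aw)\,\big(1,\ \chi(aw),\ \chi(aw)x(a)\big)$. We claim that the $\lambda$'s can be chosen so that, for every $w$, the vectors $(1,z(aw))$ with $a\in I_w$ span $\mathbb R^4$.

Dividing by $g(aw)$ turns these vectors into the rows

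$$\big(1/g(aw),\ 1,\ \chi(aw),\ \chi(aw)x(a)\big),\qquad a\in I_w.$$

The last three columns have rank three, because two rows have $\chi=1$ and another has $\chi=0$. The entries of the first column involve different $\lambda$'s, because the histories $aw$ have different prefixes. Some $4\times4$ minor is therefore a nonzero linear form in the reciprocals of the $\lambda$'s. A generic choice makes these finitely many forms nonzero.

**Step 2: the transition matrices.** Fix $w$. Let $X$ be an invertible matrix with rows indexed by $J_w$, whose first four columns are $1,x,g_w,xg_w$ and whose other columns have $\nu_w$-mean zero. The first row of $X^{-1}$ is then $\nu_w$. Let $Z$ be an invertible matrix with rows indexed by $I_w$, whose row $a$ begins with $(1,z(aw))$. Define the $I_w\times J_w$ block of $A_w$ to be

$$Z\,\operatorname{diag}(1,\epsilon,\dots,\epsilon)\,X^{-1},$$

and let the rows in $I_w$ vanish outside $J_w$. The block is invertible, and each of its rows tends to $\nu_w$ as $\epsilon\to0$. For $a\in I_w$ we have

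$$\sum_bA_w(a,b)\,\big(1,\ x(b),\ g_w(b),\ x(b)g_w(b)\big)=\big(1,\ \epsilon z(aw)\big). \tag{S.1}$$

For a passage $(a,b)$, put $A_w(a,b)=\epsilon$ and let row $a$ vanish outside $J_w\cup\{b\}$. Choose its entries on $J_w$ so that (S.1) holds. The four functions are independent on $J_w$, so there is a solution of the form $\nu_w+O(\epsilon)$.

Fix $\epsilon>0$ small. Then every $A_w$ is stochastic, and it is invertible because it is block triangular with invertible diagonal blocks. Equation (S.1) gives (2) and (3). Moreover, $A_w(a,b)>0$ exactly when $b\in J_w$ or $(a,b)$ is a passage. In particular, for $i<L$, the history $s^i$ can be entered only from $s^{i+1}$.

**Step 3: ergodicity.** Choose a bijection $I_w\to J_w$ for every $w$. Together with the passages, these define a permutation of $\Omega$ made of allowed transitions. Since the bijections are arbitrary, every passage and every transition $aw\to wb$ with $(a,b)\in I_w\times J_w$ lies on a cycle.

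It follows that each track lies in one communicating class. It also follows that all histories $aw$ with $a\in I_w$ and $wb$ with $b\in J_w$ lie in one class, which we call $\Gamma(w)$.

Let $u$ be a word of length $q-2$. A history $aub$ that is on no track belongs to both $\Gamma(au)$ and $\Gamma(ub)$. Given $a$ and $a'$, condition (D1) provides a letter $b$ such that neither $aub$ nor $a'ub$ is on a track. So $\Gamma(au)$ does not depend on $a$.

A history $au2$ is not a target, so it can be on a track only by giving a passage through $u2$. Hence some $au2$ is on no track, and $\Gamma(au)=\Gamma(u2)$ for all $a$. Iterating, every $\Gamma(w)$ equals $\Gamma(22\cdots2)$.

Every history either has the form $wb$ with $b\in J_w$, or lies on a track whose end $s^L$ has this form. The chain is therefore irreducible. It is aperiodic because the history $33\cdots3$ has a loop.

**Step 4: the observations after $w_*$.** Let $j_0=q-m+1$. For $1\le j\le j_0$ and $\delta_i\in\{0,1\}$, one use of (2) and $j-1$ uses of (3) give

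$$\mathbb E\Big\{x(c_{q+j})\prod_{i<j}x(c_{q+i})^{\delta_i}\ \Big|\ c_{1:q}=s\Big\}=\epsilon^jg(s)\prod_{i<j}\chi(s_{i:(i+m)})\,x(s_i)^{\delta_i}. \tag{S.2}$$

Each factor $\chi\,x^{\delta_i}$ can be taken out of the expectation, because $i+m\le q$ makes it a function of $s$.

Suppose that $j=j_0$ and that the right side is nonzero. Then $s_1,\dots,s_{q-m}$ are low. For $i\le q-2m$, the $m$ letters after $s_i$ are therefore low, which forces $s_i$ to be binary. So for $j=j_0$, the moment (S.2) vanishes unless $s$ begins with $k$ binary letters.

Now start the chain from $w_*b$, where $b$ is any letter. No run of $k$ binary letters appears during the first $L$ transitions. For if the first such run were completed at transition $n\le L$, the history at that time would be a target $s^0$. By Step 2 the starting history would be $s^n$, contrary to (D1).

Consequently, for $s=w_*b$, the left side of (S.2) vanishes for all $2\le j\le L$. For $j\le j_0$ this holds because $\chi(w_*b)=0$. For $j>j_0$, condition on the first $j-j_0$ transitions and use the case $j=j_0$.

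Expanding each emission by (1), the law of $y_{1:(q+L)}$ given $c_{1:q}=w_*b$ is thus

$$f_3^{\otimes(q-1)}\otimes\{\bar f+x(b)\Delta\}\otimes\{\bar f+\epsilon g_{w_*}(b)\Delta\}\otimes\bar f^{\otimes(L-1)}. \tag{S.3}$$

**Step 5: the second model.** Choose a nonzero $u\in\mathbb R^{\mathcal C}$ orthogonal to $1,x,g_{w_*},xg_{w_*}$ in the standard inner product. Choose a nonzero $v\in\mathbb R^{\mathcal C}$ with $\sum_a\pi(aw_*)v(a)=0$. Let $P'$ agree with $P$ except that

$$A'_{w_*}(a,b)=A_{w_*}(a,b)+\eta\,v(a)u(b).$$

The matrix $A_{w_*}$ is positive. For small $\eta\ne0$, the matrix $A'_{w_*}$ is therefore positive, stochastic and invertible, and $P'$ satisfies Assumption 1. By the choice of $v$, its stationary distribution is also $\pi$.

Let $\mu_T(s)$ and $\mu'_T(s)$ be the laws of $y_{1:T}$ given $c_{1:q}=s$ under the two models. We have

$$\mu_{T+1}(aw)=f_a\otimes\sum_bA_w(a,b)\,\mu_T(wb),$$

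and likewise for $P'$. By (S.3), $\sum_bu(b)\mu_T(w_*b)=0$ for all $T\le q+L$. Induction on $T$ gives $\mu'_T=\mu_T$ for these $T$. Averaging over $\pi$ completes the proof. ∎

## S.2 Proof of Lemma 2

We write a track backward in time as one word $\omega_1\cdots\omega_{q+L}$, so that $s^i$ is the reversal of $\omega_{(i+1):(i+q)}$. The prefix of $s^i$ is the reversal of $\omega_{(i+2):(i+q)}$, which we call *frame $i$*. The target fixes $\omega_{1:q}$, in which $\omega_{1:k}$ is binary, and we must append $L$ letters.

### S.2.1 Part a

Take $m=0$ and $B=\lfloor C/2\rfloor-1\ge2$. Cutting open a de Bruijn cycle (de Bruijn, 1946) gives a word over $\{1,\dots,B\}$ of length $B^{q-1}+q-3$ whose subwords of length $q-1$ are distinct and different from $11\cdots1$. Let $d_1d_2\cdots$ consist of $q$ zeros followed by this word.

Given a target, extend its reversal to a binary sequence $\beta_1\beta_2\cdots$ of period $q$, and put $\omega_t=2d_t+\beta_t$.

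The digits $d_t$ in frame $i$ determine $i$, and they are never all equal to $1$. Given $i$, the history $s^i$ determines the target, and the frame determines all but one of its letters. This proves (D1). No appended letter is binary, so (D2) is vacuous. ∎

### S.2.2 Part b

Let $r$ be the least positive integer with $(C/3)^r\ge q$. Since $C\le(C/3)^3$, we have $C^r\le Cq^3$. It is therefore enough to achieve $L\ge C^{-22r}(C/2)^q$. If this number is at most one, part a applies. We may thus assume that it exceeds one, which implies $q>22r$. Set

$$m=2r,\qquad k=q-4r,\qquad h=3r+1,\qquad D=\lfloor q/r\rfloor-17,\qquad R=C^r-3^r.$$

**Blocks.** A *chunk* is a word of length $r$ whose letters are not all low. We identify the $R$ chunks with the digits in base $R$. The *marker* consists of $2r$ copies of the letter $2$ followed by a $3$.

For $0\le n<R^D$, the *block* $\langle n\rangle$ is the marker followed by the $D$ digits of $n$, least significant first. This order of digits is the device used for monotone routing in butterfly networks (Leighton, 1992). A block has length $\ell=Dr+2r+1$.

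Any $2r$ consecutive letters among the digits of a block contain a whole chunk, so they are not all low. Hence, in a concatenation of blocks, every run of $2r$ letters $2$ overlaps a marker. The marker therefore occurs only at the starts of blocks.

**Tracks.** Let $K\le2^kC^{4r}$ be the number of targets. Number them by $n_0\in\{0,\dots,K-1\}$ in such a way that the lowest $k-2h$ binary digits of $n_0$ are $\omega_{2h+1},\dots,\omega_k$, least significant first, while $\lfloor n_0/2^{k-2h}\rfloor$ indexes the remaining letters of the target.

To $\omega_{1:q}$ append first a *header* of $h$ nonbinary letters,

$$\omega_{q+t}=2+\omega_{2t-1}+2\omega_{2t}\in\{2,3,4,5\},\qquad t=1,\dots,h.$$

Then append the $\lfloor R^D/K\rfloor$ blocks $\langle n_0\rangle,\langle n_0+K\rangle,\langle n_0+2K\rangle,\dots$.

We have $R\ge C^r(1-1/q)$, $D<q$ and $Dr>q-18r$, so $R^D\ge C^{q-18r}/e$. Since $k\le q-4$, this gives $R^D/K\ge C^{-22r}(C/2)^q>1$. Thus $L\ge\ell\lfloor R^D/K\rfloor\ge R^D/K$ is as large as required.

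**Decoding.** We show that frame $i$ determines $i$, and that it also determines the track when $i\ge1$. Apart from $\omega_{1:k}$, every maximal binary run in $\omega$ is shorter than $4r$. So frame $i$ begins with $4r$ binary letters exactly when $i<k-4r$, and the frame itself tells us which of the following two cases holds.

*Case $i<k-4r$.* The initial binary run of the frame has length $k-i-1$, which gives $i$. Only the letters $\omega_{1:(i+1)}$ of the target are missing.

If $1\le i<2h$, the frame contains $\min(i,h)$ header letters. They reveal the first $2\min(i,h)\ge i+1$ letters of $\omega$.

If $i\ge2h$, the header reveals $\omega_{1:2h}$. We therefore know $\lfloor n_0/2^t\rfloor$ for $t=i+1-2h$. The frame also contains either all of $\langle n_0\rangle$ or its first $d=\lfloor(i-h-2r-1)/r\rfloor$ digits. In the latter case $dr\ge i-h-3r=t$, so $R^d\ge2^{dr}\ge2^t$. Hence $n_0\bmod R^d$ and $\lfloor n_0/2^t\rfloor$ together determine $n_0$.

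*Case $i\ge k-4r$.* Now $i-h\ge q-11r-1\ge\ell+2r$, so the last $\ell+2r$ letters of the frame lie among the blocks. They contain a whole marker, which locates the block boundaries.

They also contain $D$ consecutive whole chunks. For some known $0\le d<D$, these are the top $D-d$ digits of a block $\langle n\rangle$ and the bottom $d$ digits of $\langle n+K\rangle$. They give $\lfloor n/R^d\rfloor$ and $(n+K)\bmod R^d$, and hence $n$. The residue $n\bmod K$ identifies the track. The quotient $\lfloor n/K\rfloor$ identifies the block, and thus $i$.

**The two conditions.** By the decoding, frames coincide only in pairs, when $i=0$ and two targets differ in $\omega_1$ alone. Every frame contains a binary letter or a marker, so none equals $33\cdots3$. This proves (D1).

An appended binary letter $\omega_{q+i+1}$ lies in a chunk. Then $i\ge1$, so frame $i$ occurs only once. The $2r$ letters before $\omega_{q+i+1}$ contain either the last letter of a marker or a whole chunk, so they are not all low. This proves (D2). ∎

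## S.3 Proof of Lemma 3

This reduction is essentially known. It is the three block argument of Allman *et al.* (2009) and Alexandrovich *et al.* (2016), with the relabeling step of Sarkar and Dunson (2018). For completeness we give it using simultaneous diagonalization (Leurgans *et al.*, 1993).

By induction, $V_n$ is spanned by the functions $s\mapsto\mathbb E\{\prod_{t\le nq}\phi(y_t)^{\delta_t}\mid c_{1:q}=s\}$ with $\delta_t\in\{0,1\}$. The laws $\mu_{nq}(s)$ of $y_{1:nq}$ given $c_{1:q}=s$ are therefore linearly independent.

Split the window into blocks of lengths $nq$, $q$ and $nq$. Given the latent history $s$ in the middle block, the three blocks are independent. Denote their laws by $H_s$, $f_s=f_{s_1}\otimes\dots\otimes f_{s_q}$ and $G_s$. Let $G_s^-$ be the marginal of $G_s$ on its first $(n-1)q$ coordinates. Then

$$G_s=\sum_{s'}Q(s,s')\,\mu_{nq}(s'),\qquad \mu_{nq}(s')=f_{s'}\otimes G^-_{s'}. \tag{S.4}$$

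Since $Q$ is invertible, the $G_s$ are linearly independent. By reversal, so are the $H_s$.

Integrating the middle block against a bounded function $\psi$ gives

$$\Lambda_\psi=\sum_s\pi(s)\Big(\int\psi\,df_s\Big)H_s\otimes G_s.$$

Mark a competitor with the same window law by stars. The tensor $\Lambda_1$ has rank $N$. Hence $\pi^\star>0$, and the $H_s^\star$ and $G_s^\star$ are bases of the spans of the $H_s$ and $G_s$.

View $\Lambda_\psi$ as a linear map from the dual of the second span to the first. Both the $H_s$ and the $H_s^\star$ are eigenbases of $\Lambda_\psi\Lambda_1^{-1}$. Choose $\psi$ so that the eigenvalues $\int\psi\,df_s$ are distinct. Since all these eigenvectors are probability measures, $H_s^\star=H_{\tau(s)}$ for a permutation $\tau$ of $\Omega$. Comparing coefficients in the window law gives $\pi^\star(s)=\pi(\tau(s))$, $f_s^\star=f_{\tau(s)}$ and $G_s^\star=G_{\tau(s)}$.

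The $f_c$ are distinct, so the marginals of $f_s^\star=f_{\tau(s)}$ show that $\tau$ applies a single permutation of $\mathcal C$ to every coordinate. After this relabeling, (S.4) gives $Q^\star=Q$. Summing over the last $q-1$ letters of $s'$ gives $P^\star=P$. ∎

## S.4 Proof of Theorem 2

### S.4.1 Background

The stabilizer of a subspace $V\subset\mathbb R^S$ is $\operatorname{St}(V)=\{h\in\mathbb R^S:hV\subset V\}$. It is a unital subalgebra, so it consists of the functions that are constant on the cells of some partition of $S$. We use the following published result.

**Kneser's theorem for coordinatewise products** (Mirandola and Zémor, 2015, Theorem 3.3). *For a finite set $S$ and nonzero subspaces $V,W\subset\mathbb R^S$,*

$$\dim(V\cdot W)\ge\dim V+\dim W-\dim\operatorname{St}(V\cdot W).$$

### S.4.2 The Dimension Gain

Put $\alpha=\log2/\log C$. We first show that the restriction of $M$ to any $S\subset\Omega$ satisfies

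$$\dim M|_S\ge|S|^\alpha. \tag{S.5}$$

Use induction on $q$, the case $q=0$ being trivial. Slice $S$ by its last letter, and let $n_1\ge n_2$ be the sizes of the two largest slices. An affine function of $x(s_q)$ can take any two values on these slices, so by induction $\dim M|_S\ge n_1^\alpha+n_2^\alpha$. The function $(t+C-1)^\alpha-t^\alpha$ is decreasing and equals $1$ at $t=1$. Hence $n_1^\alpha+n_2^\alpha\ge\{n_1+(C-1)n_2\}^\alpha\ge|S|^\alpha$.

Let $\bar d_n=N-\dim V_n$ and $W=QV_n$. Then $1\in W$ and $\dim W=\dim V_n$. Let $S_1,S_2,\dots$ be the cells of $\operatorname{St}(V_{n+1})$. The space $V_{n+1}=M\cdot W$ is the direct sum of its restrictions to these cells, and each restriction has a one dimensional stabilizer.

Apply Kneser's theorem on each cell and add the results. Using (S.5) and $\sum_i\dim W|_{S_i}\ge\dim W$, we obtain

$$\theta_n:=\bar d_n-\bar d_{n+1}\ \ge\ \sum_i(|S_i|^\alpha-1)\ \ge\ (\bar d_{n+1}+1)^\alpha-1.$$

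The last step uses $\sum_i(|S_i|-1)\ge\bar d_{n+1}$, and the fact that $t\mapsto(1+t)^\alpha-1$ is increasing and subadditive.

If $\bar d_n\ge1$, this inequality forces the integer $\theta_n$ to be at least one. Then

$$\bar d_n^{\,\alpha}\le(\bar d_{n+1}+1)^\alpha+(\theta_n-1)^\alpha\le2\theta_n.$$

By concavity,

$$\bar d_n^{\,1-\alpha}-\bar d_{n+1}^{\,1-\alpha}\ge(1-\alpha)\,\bar d_n^{\,-\alpha}\,\theta_n\ge(1-\alpha)/2.$$

Now $N^{1-\alpha}=(C/2)^q$, and $2/(1-\alpha)<5.5$ for $C\ge3$. So $V_n=\mathbb R^\Omega$ for $n=\lfloor5.5(C/2)^q\rfloor$. The same argument applies to the reversed chain, and Lemma 3 gives $T(C,q)\le\{11(C/2)^q+1\}q\le12q(C/2)^q$. ∎

## S.5 Proofs of Lemma 4 and Theorem 3

### S.5.1 Three Auxiliary Lemmas

The support of a subspace is the union of the supports of its elements. The first lemma uses the argument of Petridis (2012) for Plünnecke's inequality. See Lecouvey (2014) for earlier linear versions of that inequality.

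**Lemma S.1.** *Let $\dim W=d\ge1$ and $\dim(M\cdot W)=\rho d$. Then $W$ has a subspace of dimension at least $2d/3$ whose support has size at most $(3\rho)^{C-1}d$.*

*Proof.* Take $W_1\subset W$ of maximal dimension subject to $|\operatorname{supp}W_1|\le(3\rho)^{C-1}\dim W_1$. Suppose that $\dim W_1<2d/3$, and let $W_2$ be a complement of $W_1$ in $W$. Among the nonzero subspaces $W'\subset W_2$, choose one minimizing $\rho'=\dim(M\cdot W')/\dim W'$. Comparison with $W_2$ gives $\rho'\le3\rho$.

Suppose that a subspace $Y$ satisfies $\dim(M\cdot Y)\le\rho'\dim Y$, and let $h$ be a nowhere zero function. With $W''=W'\cap h^{-1}Y$, minimality gives

$$\begin{aligned}\dim\{M\cdot(Y+hW')\}&\le\dim(M\cdot Y)+\dim(M\cdot W')-\dim(M\cdot W'')\\&\le\rho'(\dim Y+\dim W'-\dim W'')=\rho'\dim(Y+hW').\end{aligned}$$

Each power $M^j$ contains $1$, so it is spanned by nowhere zero functions. Starting from $Y=0$, we conclude that $\dim(M^{j+1}\cdot W')\le\rho'\dim(M^j\cdot W')$.

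By polynomial interpolation, $M^{C-1}=\mathbb R^\Omega$. Hence

$$|\operatorname{supp}W'|=\dim(M^{C-1}\cdot W')\le(3\rho)^{C-1}\dim W'.$$

The space $W_1\oplus W'$ then contradicts the choice of $W_1$. ∎

From now on, let $p=(C+1)/(2C+1)$, and write $\operatorname{av}$ for the average over $\mathcal C$.

**Lemma S.2.** *Let $\xi,\zeta\in[0,\infty)^{\mathcal C}$, and suppose that some letter both minimizes $\xi$ and maximizes $\zeta$. Then $\operatorname{av}\{(\xi\zeta)^p\}\le\{\operatorname{av}(\xi)\operatorname{av}(\zeta)\}^p$.*

*Proof.* We may assume that both averages equal one. Put $u=\min\xi$, $v=\max\zeta$, $\gamma=(\sqrt v-\sqrt u)^2$ and $t=\sqrt{\xi\zeta}$. Keeping only the special letter in the sum of squares gives

$$\operatorname{av}(t)=1-\tfrac12\operatorname{av}\{(\sqrt\xi-\sqrt\zeta)^2\}\le1-\gamma/(2C).$$

Averaging $(\xi-u)(v-\zeta)\ge0$ gives $\operatorname{av}(t^2)\le u+v-uv\le1+\gamma$.

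With $\eta=1/(2C+1)$, we have $t^{2p}=t^{1+\eta}\le(1-\eta)t+\eta t^2$. Since $(1-\eta)/(2C)=\eta$, the right side has average at most one. ∎

Call a matrix on $\mathcal C^q$ a *sweep* of order $q$ if it has the form

$$Q(s,s')=\prod_{j=1}^qA^{(j)}_{s'_{1:(j-1)},\,s_{(j+1):q}}(s_j,s'_j),$$

where each $C\times C$ matrix $A^{(j)}_{\cdot,\cdot}$ is invertible and has no zero entry. Sweeps are invertible, and under the hypothesis of Lemma 4, $\widetilde P^q$ is a sweep. Kronecker powers of sweeps are sweeps. The transpose of a sweep is a sweep once the order of the coordinates is reversed, an operation that preserves $M$.

The next lemma is an analogue, for dimensions, of the spreading of small sets in product spaces (Ahlswede and Gács, 1976).

**Lemma S.3.** *Let $Q$ be a sweep and let $S,S'\subset\Omega$. The space of $v$ with $\operatorname{supp}v\subset S$ and $\operatorname{supp}Qv\subset S'$ has dimension at most $N(|S||S'|/N^2)^p$.*

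*Proof.* Use induction on $q$, the case $q=0$ being trivial. Separating the first letters, we have $Q(aw,bw')=A^{(1)}_w(a,b)\,Q_b(w,w')$, where each $Q_b$ is a sweep of order $q-1$. Put $v_b(w')=v(bw')$ and $S_b=\{w':bw'\in S\}$.

The condition on $Qv$ says that, for every $w$, the vector $\{(Q_bv_b)(w)\}_{b\in\mathcal C}$ lies in

$$E_w=\{u\in\mathbb R^{\mathcal C}:(A^{(1)}_wu)(a)=0\text{ whenever }aw\notin S'\}.$$

By invertibility, $\sum_w\dim E_w=|S'|$.

Order the letters so that the last one, $b_*$, maximizes $|S_b|$. Call $b$ a pivot of $E_w$ if some vector of $E_w$ has its first nonzero entry at $b$. There are $\dim E_w$ pivots. Let $S''_b$ be the set of $w$ for which $b$ is a pivot, so that $\sum_b|S''_b|=|S'|$.

If $b_*$ is a pivot, then $E_w$ contains the unit vector at $b_*$. Column $b_*$ of $A_w^{(1)}$ has no zero entry, so $aw\in S'$ for every $a$, and every letter is a pivot. Thus $b_*$ minimizes $|S''_b|$.

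Filter the space in the lemma by the subspaces on which $v_{b'}=0$ for all $b'$ before $b$. On such a subspace, $v_b$ is supported in $S_b$ and $Q_bv_b$ is supported in $S''_b$. By induction, the total dimension is at most $C^{q-1}\sum_b(\xi_b\zeta_b)^p$, where $\xi_b=|S''_b|/C^{q-1}$ and $\zeta_b=|S_b|/C^{q-1}$. Lemma S.2 completes the proof. ∎

### S.5.2 Proof of Lemma 4

It suffices to treat an arbitrary sweep $Q$. Write $\dim(M\cdot W)=\rho_1d$ and $\dim(M\cdot QW)=\rho_2d$. Lemma S.1 gives subspaces $W_1\subset W$ and $W_2\subset QW$ with small supports, and $\dim(W_1\cap Q^{-1}W_2)\ge d/3$. Lemma S.3, applied to the two supports, gives

$$\frac d{3N}\le\Big\{(9\rho_1\rho_2)^{C-1}\frac{d^2}{N^2}\Big\}^p.$$

We remove the constants by the tensor power trick. Apply this inequality to $W^{\otimes n}$ and the sweep $Q^{\otimes n}$, for which the space of multilinear functions is $M^{\otimes n}$. Each of $d,N,\rho_1,\rho_2$ is raised to the power $n$. Taking $n$th roots and letting $n\to\infty$ yields

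$$(\rho_1\rho_2)^{C-1}\ge(N/d)^{2-1/p}=(N/d)^{1/(C+1)},$$

which is the claim. ∎

### S.5.3 Proof of Theorem 3

**Upper bound.** Put $d_n=\dim V_n$, $\bar d_n=N-d_n$ and $\kappa=1-1/\{2(C^2-1)\}$. For $W=QV_n$, we have $M\cdot W=V_{n+1}$ and $M\cdot QW\subset V_{n+2}$. Lemma 4 therefore gives

$$\log(N/d_{n+2})\le\kappa\log(N/d_n).$$

Let $j=\lceil2C^2\log(\log_2N)\rceil$. Then $\kappa^j\log N<\log2$, so $d_{2j}>N/2$.

Next let $U_n=V_n^\perp$. By (4), $Q^{\rm T}(M\cdot U_{n+1})\subset U_n$. Hence $\dim(M\cdot U_{n+1})\le\bar d_n$ and $Q^{\rm T}U_{n+2}\subset U_{n+1}$. If $U_{n+2}\ne0$, Lemma 4 for $Q^{\rm T}$ and $W=U_{n+2}$ gives

$$\log(N/\bar d_n)\le\kappa\log(N/\bar d_{n+2}).$$

If $\bar d_{4j}\ge1$, it follows that $\bar d_{2j}>N/2$, which contradicts $d_{2j}>N/2$. So $V_{4j}=\mathbb R^\Omega$, and the same holds for the reversed chain. By Lemma 3, for $C\ge3$,

$$T_+(C,q)\le(8j+1)q\le\{16C^2\log(q\log_2C)+9\}q\le20C^2q\log(q\log_2C).$$

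**Lower bound.** We use classical moment matching, as for binomial mixtures (Blischke, 1964). Take the emissions (1) and $P(b\mid aw)=\frac12 1\{a=b\}+\frac12\nu(b)$, where $\nu$ is a positive probability vector. This positive model satisfies Assumption 1. It interleaves $q$ independent first order chains, each of which is redrawn from $\nu$ with probability $1/2$ at each step.

A window of length $(C-2)q$ contains $C-2$ observations from each chain. Given the times of redrawing, its law is a product of terms $\sum_c\nu(c)f_c^{\otimes n}$ with $n\le C-2$. These depend on $\nu$ only through the moments of $x$ of orders $0,\dots,C-2$. Those are $C-1$ linear conditions in $\mathbb R^C$, so a second positive probability vector gives the same law. ∎
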